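\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}[1]{\operatorname{E}\left[#1\right]}

\title{A Short Proof That Dithering Is Age-Optimal Among Renewal Dumping Policies Under a Maximal Leakage Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server receives Bernoulli status updates and forwards the freshest one to a monitor whenever an independent timer expires. The timer intervals are i.i.d.\ positive integers. Sathyavageeswaran, Sarwate, Mandayam and Yates showed that, for a given maximal leakage (MaxL) rate in $(0,1]$, the interval distribution with the least Age of Information (AoI) is supported on two adjacent integers. Their proof uses the poles of a generating function, fractional programming, the vertices of a linear program, and an exchange argument. We give a short, self-contained proof that uses none of these. Markov's inequality and a one-line induction give the leakage rate. Two chord inequalities, one for an exponential and one for a square, then solve the optimization. The same proof gives uniqueness, allows the leakage constraint to be an inequality, and does not require bounded intervals.
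\end{abstract}

\begin{IEEEkeywords}
Age of information, maximal leakage, accumulate-and-dump, renewal process, convexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{sensor} that reports each event at once keeps its monitor well informed, but it also tells anyone watching the link when the events occurred. A server between the sensor and the monitor can hide part of this timing by holding updates back. The cost is measured by the Age of Information (AoI)~\cite{kaul}, and what the observer still learns is measured by maximal leakage (MaxL)~\cite{issa}.

Sathyavageeswaran, Sarwate, Mandayam and Yates~\cite{source} studied this trade-off in discrete time for Bernoulli arrivals. Their main theorem~\cite[Theorem~7]{source} concerns \emph{random accumulate-and-dump} (RAD) policies, whose transmission attempts are separated by i.i.d.\ intervals independent of the arrivals. It says that the RAD policy of least age at leakage rate $\Lambda$ uses only the intervals $i=\lfloor 1/\Lambda\rfloor$ and $i+1$. They call this the \emph{dithering deterministic accumulate-and-dump} (D-DAD) policy.

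The proof in~\cite{source} has two long stages. The first finds the leakage rate by forming a generating function, comparing its complex poles, and expanding in partial fractions. The second minimizes the age. It removes a ratio from the objective by Dinkelbach's method~\cite{dinkelbach}, reduces to two-point distributions by linear programming, and shows that a transformed cost is convex for a range of the Dinkelbach parameter. It then moves the two points together by comparing slopes, and finally checks that the optimal parameter lies in that range.

We prove the theorem directly from the model, and replace both stages:
\begin{itemize}
\item The leakage rate comes from the bounds $z^n/2\le m(n)\le (n+1)z^n$, where $\log m(n)$ is the leakage over $n$ slots and $z$ is a real number determined by the timer. Each bound takes one line.
\item The optimization comes from the absence of an integer strictly between $i$ and $i+1$. Applied to an exponential, this shows that D-DAD has the smallest feasible mean interval. Applied to a square, it bounds the age from below by an increasing function of that mean, with equality for D-DAD.
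\end{itemize}
Neither step needs the bound on the intervals that is assumed in~\cite{source}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:rad} computes the leakage and age of a RAD policy, and Section~\ref{sec:optimal} states and proves the theorem. Section~\ref{sec:conclusion} shows why the i.i.d.\ hypothesis is needed.

\subsection{Related Work}

Issa et al.~\cite{issa} developed MaxL and applied it to an accumulate-and-dump system. Sathyavageeswaran et al.~\cite{isit} compared its age and leakage for deterministic and geometric timers, and observed that an input equal to the output maximizes the likelihood. The theorem proved here and the formulas in Lemmas~\ref{lem:leak} and~\ref{lem:age} are due to~\cite{source}, which contains the only earlier proof of the theorem that we know. We retain, and reprove, its identity~\eqref{eq:count} and its renewal recursion~\eqref{eq:rec}. We also follow it in splitting the age into a source part and a timer part, an idea from Yates~\cite{yates}. The results of~\cite{source} on coupled policies are separate, and we do not treat them.

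The tools we substitute are classical. The leakage formula is an instance of the relation between the exponential moments of a counting process and those of its inverse, studied in general by Glynn and Whitt~\cite{glynn}. Our upper estimate is a Chernoff bound. The inequality $(d-i)(d-i-1)\ge0$ for integers $d$ is a standard device in discrete moment problems and underlies the Dawson--Sankoff bound~\cite{dawson}. Its analogue for other convex functions is equally well known.

Randomizing between two deterministic rules also arises in discrete-time age minimization under a sampling rate constraint; see Sun and Cyr~\cite{sun} and Banerjee and Ulukus~\cite{banerjee}. The first of our two chord inequalities shows that a leakage constraint implies a rate constraint, and that D-DAD meets both with equality.

\section{System Model}\label{sec:model}

\noindent\textbf{Notation.} We write $[n]=\{1,\ldots,n\}$ and identify a binary sequence of length $n$ with the subset of $[n]$ on which it equals~$1$. All logarithms have base~$2$.

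The model is that of~\cite{source}. The arrival indicators $X_1,X_2,\ldots$ are i.i.d.\ Bernoulli with parameter $\lambda\in(0,1)$. If $X_t=1$, an update with time-stamp $t-1$ reaches the server at the start of slot $t$. We set $Y_t=1$ if the server transmits in slot $t$, and $Y_t=0$ otherwise.

\subsection{Server Policies}

A RAD policy is specified by a probability mass function (PMF) $g$ on the positive integers. Let $D,D_1,D_2,\ldots$ be i.i.d.\ with PMF $g$ and independent of the arrivals. Put $S_0=0$ and $S_k=D_1+\cdots+D_k$. The server has a buffer for one update, initially empty, which each arrival overwrites. In each of the slots $S_1,S_2,\ldots$, after storing any arrival, it makes a \emph{dump attempt}: it transmits the buffered update, if there is one, and empties the buffer. We write $K_n$ for the number of attempts in the first $n$ slots.

\subsection{Information Leakage}

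Every input sequence has positive probability, so MaxL takes the following form.

\begin{definition}[Issa et al.~\cite{issa}]
The MaxL from $X^n=(X_1,\ldots,X_n)$ to $Y^n=(Y_1,\ldots,Y_n)$ is
\begin{equation}
\mathcal{L}(X^n\to Y^n)=\log\sum_{y\subseteq[n]}\max_{x\subseteq[n]}P(Y^n=y\mid X^n=x).
\end{equation}
\end{definition}

The leakage rate of the policy is $\Lambda(g)=\lim_{n\to\infty}\frac1n\mathcal{L}(X^n\to Y^n)$.

\subsection{Age of Information}

The age in slot $t$ is $A(t)=t-u(t)$, where $u(t)$ is the largest time-stamp transmitted before slot $t$. We take $u(t)=0$ if nothing has been transmitted yet.

\begin{definition}[Kaul et al.~\cite{kaul}]
The AoI of the policy is the almost sure limit
\begin{equation}
\Delta(g)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T}A(t).
\end{equation}
\end{definition}

\section{Decoupled (Dumping) Policies}\label{sec:rad}

We first show that the limits $\Lambda(g)$ and $\Delta(g)$ exist, and compute them.

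\subsection{RAD Leakage}

The function $z\mapsto\E{z^{-D}}$ is continuous and strictly decreasing on $[1,\infty)$. It equals $1$ at $z=1$ and is at most $1/2$ at $z=2$. It therefore takes the value $1/2$ at exactly one point, which lies in $(1,2]$.

\begin{lemma}[RAD Leakage Rate]\label{lem:leak}
For every RAD policy, $\Lambda(g)=\log z$, where $z\in(1,2]$ solves $\E{z^{-D}}=1/2$.
\end{lemma}

\begin{proof}
Let $U\subseteq[n]$ be the random set of attempt slots. Whatever the input, the output can equal $y$ only if $y\subseteq U$. If $y\subseteq U$ and the input is $y$, each update leaves in the slot in which it arrives, so the output is $y$. Since $U$ is independent of the input, $\max_xP(Y^n=y\mid X^n=x)=P(y\subseteq U)$. Summing over $y$ counts the subsets of $U$, so
\begin{equation}\label{eq:count}
\mathcal{L}(X^n\to Y^n)=\log m(n),\qquad m(n)=\E{2^{K_n}}.
\end{equation}
It now suffices to show that $z^n/2\le m(n)\le(n+1)z^n$ for $n\ge0$.

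By Markov's inequality,
\begin{equation}
P(K_n=k)\le P(S_k\le n)\le z^n\E{z^{-S_k}}=z^n2^{-k}.
\end{equation}
Multiplying by $2^k$ and summing over $0\le k\le n$ gives the upper bound.

For the lower bound, set $m(n)=1/2$ for $n<0$. Conditioning on $D_1=d$ gives
\begin{equation}\label{eq:rec}
m(n)=2\sum_{d\ge1}g(d)\,m(n-d),\qquad n\ge0.
\end{equation}
Indeed, if $d\le n$ the timer restarts after one attempt, and if $d>n$ then $2^{K_n}=1=2m(n-d)$. The bound $m(n)\ge z^n/2$ holds for $n<0$ because $z>1$. By induction, \eqref{eq:rec} gives $m(n)\ge\sum_dg(d)z^{n-d}=z^n/2$ for every $n\ge0$.
\end{proof}

\subsection{RAD Age}

We use the ergodic theorem~\cite[Ch.~6]{durrett} in the following form. If $(W_k)_{k\in\mathbb{Z}}$ is i.i.d.\ and $R_k=f(W_{k+1},W_k,\ldots)$ for a fixed measurable $f\ge0$, then $(R_0+\cdots+R_{k-1})/k\to\E{R_0}\in[0,\infty]$ almost surely.

\begin{lemma}[RAD Age]\label{lem:age}
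If $\E{D}<\infty$, then
\begin{equation}\label{eq:age}
\Delta(g)=\frac1\lambda+\frac{\E{D^2}}{2\E{D}}+\frac12,
\end{equation}
where both sides may be infinite. If $\E{D}=\infty$, then $\Delta(g)=\infty$.
\end{lemma}

\begin{proof}
Suppose $\E{D}<\infty$. Extend the independent i.i.d.\ sequences $(X_t)$ and $(D_k)$ to all integer indices, with $S_k-S_{k-1}=D_k$. Let $B_k=\min\{b\ge1:X_{S_k+1-b}=1\}$. Given the timer, $B_k$ is geometric with mean $1/\lambda$.

Once the first real update has arrived, the freshest update transmitted by the end of slot $S_k$ has time-stamp $S_k-B_k$. Thus, for all but finitely many $k\ge0$, the ages in slots $S_k+1,\ldots,S_{k+1}$ are $B_k+1,\ldots,B_k+D_{k+1}$. Their sum and its mean are
\begin{equation}\label{eq:block}
R_k=B_kD_{k+1}+\frac{D_{k+1}(D_{k+1}+1)}{2},\qquad
\E{R_k}=\frac{\E{D}}{\lambda}+\frac{\E{D^2}+\E{D}}{2}.
\end{equation}
The words $W_k=(X_{S_{k-1}+1},\ldots,X_{S_k})$ are i.i.d., and $R_k$ is a fixed function of $W_{k+1},W_k,\ldots$. By the ergodic theorem and $S_k/k\to\E{D}$, the average age up to time $T=S_k$ tends to $\E{R_0}/\E{D}$, which is~\eqref{eq:age}. The limit holds along all $T$, because the ages are nonnegative and $S_{k+1}/S_k\to1$.

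If $\E{D}=\infty$, then $K_T/T\to0$ almost surely. For each positive integer $a$, at most $a(K_T+1)$ of the first $T$ slots have age at most $a$. Hence $\Delta(g)=\infty$.
\end{proof}

\section{Optimal Decoupled Policy}\label{sec:optimal}

By Lemma~\ref{lem:leak}, every RAD policy has its leakage rate in $(0,1]$. Fix a target $\Lambda$ in this range, and put
\begin{equation}
z_0=2^{\Lambda},\qquad i=\lfloor1/\Lambda\rfloor\ge1,\qquad j=i+1.
\end{equation}
Since $z_0^{-i}\ge1/2>z_0^{-j}$, exactly one PMF $g^*$ on $\{i,j\}$ satisfies
\begin{equation}\label{eq:ddad}
g^*(i)z_0^{-i}+g^*(j)z_0^{-j}=\frac12.
\end{equation}
This is the D-DAD policy. Its mean interval is $\tau=i+g^*(j)$. When $1/\Lambda$ is an integer, $g^*(i)=1$ and the policy is deterministic.

\begin{theorem}[Optimality of D-DAD]\label{thm:main}
Let $0<\lambda<1$ and $0<\Lambda\le1$. The policy $g^*$ has leakage rate $\Lambda$, and it is the unique minimizer of $\Delta(g)$ among all RAD policies with $\Lambda(g)\le\Lambda$. Its AoI is
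\begin{equation}\label{eq:opt}
\Delta(g^*)=\frac1\lambda+j-\frac{ij}{2\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:leak} and~\eqref{eq:ddad} give $\Lambda(g^*)=\Lambda$. Let $g$ satisfy $\Lambda(g)\le\Lambda$. By Lemma~\ref{lem:leak}, $\E{z_0^{-D}}\le1/2$, and by Lemma~\ref{lem:age} we may assume $\E{D}<\infty$.

Let $\ell$ be the affine function that agrees with $d\mapsto z_0^{-d}$ at $i$ and $j$. By convexity, $\ell(d)\le z_0^{-d}$ outside the open interval $(i,j)$, and hence at every integer. Therefore
\begin{equation}
\ell(\E{D})=\E{\ell(D)}\le\E{z_0^{-D}}\le\frac12=\ell(\tau),
\end{equation}
where the last equality is~\eqref{eq:ddad}. Since $\ell$ is strictly decreasing, $\E{D}\ge\tau$.

Likewise $(D-i)(D-j)\ge0$, that is, $D^2\ge(i+j)D-ij$. Taking expectations and dividing by $\E{D}$,
\begin{equation}\label{eq:ratio}
\frac{\E{D^2}}{\E{D}}\ge i+j-\frac{ij}{\E{D}}\ge i+j-\frac{ij}{\tau}.
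\end{equation}
Equality holds throughout if and only if $D\in\{i,j\}$ almost surely and $\E{D}=\tau$, which means $g=g^*$. Substituting~\eqref{eq:ratio} into~\eqref{eq:age} gives optimality, uniqueness and~\eqref{eq:opt}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

D-DAD is optimal among RAD policies because the chords through $i$ and $i+1$ bound both the leakage constraint and the second moment, and D-DAD makes both bounds tight.

Like the theorem of~\cite{source}, Theorem~\ref{thm:main} is about i.i.d.\ intervals, and it does not extend to every schedule that is independent of the arrivals. For example, let the intervals alternate between $1$ and $2$. The derivation of~\eqref{eq:count} still applies and gives leakage rate $2/3$. Computing as in~\eqref{eq:block} over pairs of intervals gives AoI $1/\lambda+4/3$. For D-DAD at $\Lambda=2/3$, strict convexity and~\eqref{eq:ddad} give $z_0^{-\tau}<1/2$, so $\tau>3/2$. Its AoI $1/\lambda+2-1/\tau$ is therefore strictly larger. Timers with memory, and policies that also react to the arrivals, are natural subjects for further study.

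\end{document}
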